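# What Does the Confidence-Set Support Vector Machine Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The confidence-set support vector machine of Wang and Qiao (2018) uses hinge losses in its objective and its coverage constraints, learns the width of its ambiguity band, and repeatedly reweights the constraints. We determine when this procedure recovers the Bayes rule. The criterion is one explicit inequality involving the Bayes thresholds. When it holds, each reweighting exactly halves the unused part of both non-coverage budgets. When it fails, the iterates do not converge to the Bayes rule. Every distribution satisfying a mild regularity condition has nominal rates of both kinds. In symmetric problems we find all iterates in closed form, and show that their ambiguity can stay near one while the optimal ambiguity is near zero. We also give the exact consistency criterion for truncated hinge constraints, show that one reweighting can destroy coverage, and prove that the kernel estimators converge to the population iterates. Fixing the width parameter at one restores consistency.

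*Keywords:* Classification with confidence, Support vector machine, Fisher consistency, Adaptive weighting, Lagrange duality

## 1 Introduction

Let $(X,Y)$ be a random pair with $Y\in\{-1,1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. A set-valued classifier reports $\{-1\}$, $\{1\}$ or $\{-1,1\}$. In the framework of Lei (2014), it may miss class $j$ with conditional probability at most $\alpha_j$. Subject to this, it should minimize its *ambiguity*, the probability of reporting both labels. The optimal rule reports both labels when the odds $\eta/(1-\eta)$ lie in an interval $[1/v^*,u^*]$.

Wang and Qiao (2018) introduced a support vector machine for this task, called CSVM, which avoids estimating $\eta$. It fits a function $f$ together with a width $\varepsilon$, and is ambiguous where $|f|\le\varepsilon$. The coverage constraints are replaced by hinge constraints. These are conservative, so they are reweighted iteratively, following an idea of Wu and Liu (2013).

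The Fisher consistency theorem in that paper fixes $\varepsilon$ and keeps the exact coverage constraints. Its finite-sample risk bound compares the unweighted estimator with the optimum under hinge constraints, without identifying that optimum. This leaves a basic question: *with $\varepsilon$ learned and the weights iterated, which classifier does CSVM estimate?*

The answer is governed by the function
$$
M(u,v)=E\max\big\{\eta,\ 1-\eta,\ \min\big(u(1-\eta),\,v\eta\big)\big\}. \tag{1}
$$
We prove that the population iterates converge to the Bayes rule **if and only if $M(u^*,v^*)\ge1$**. Failure occurs in ordinary examples. For two equally likely unit-variance Gaussians whose means differ by 3, at nominal rates of 5%, the limiting ambiguity is three times the optimum. Solving the nonconvex program that the weights are meant to imitate enlarges the range of consistency, but does not remove the failure.

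Surrogate constraints were studied in Neyman–Pearson classification by Rigollet and Tong (2011). For set-valued problems, Z. Wang and Qiao (2022) and Kalan, Deng and Hamidi (2026) bound the estimation error relative to the optimum under surrogate constraints. Wang and Qiao (2023) develop a multiclass method based on the truncated hinge loss. When rejection has a fixed cost, consistent piecewise linear losses are due to Bartlett and Wegkamp (2008) and Grandvalet et al. (2008), and our Lagrangian at $\varepsilon=1$ is a loss of their type. The factor two that appears below is the familiar ratio between the optimal hinge risk and the Bayes error. To our knowledge, the transition caused by learning $\varepsilon$ and the dynamics of the reweighting have not been analyzed.

Sections 2 and 3 set up the problem and the population iteration. Section 4 states the results, Section 5 gives a repair, and Section 6 evaluates a Gaussian example. All proofs are in the Supplementary Material at the end.

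## 2 Background and notations

Write $\bar\eta=1-\eta$, $r=\eta/\bar\eta$ and $E[Z;A]=E[Z1_A]$. The single-valued classifier that predicts $1$ when $r>t$ has the two error probabilities
$$
e_-(t)=E[\bar\eta;\,r>t],\qquad e_+(t)=E[\eta;\,r<t].
$$
Put $e=e_-+e_+$, and let $\rho=e(1)=E\min(\eta,\bar\eta)$ be the Bayes error. The non-coverage budgets are $a_\pm=P(Y=\pm1)\,\alpha_{\pm1}$. Two assumptions are in force throughout.

**Assumption 1.** The law of $\eta(X)$ has no atoms and has support $[0,1]$.

**Assumption 2.** $0<a_-<e_-(1)$ and $0<a_+<e_+(1)$.

The first makes $e_\pm$ continuous and strictly monotone. The second is Assumption 2 of Wang and Qiao (2018), with positive nominal rates. It implies that some ambiguity is unavoidable.

For $u,v\in(1,\infty]$, let $\phi_{u,v}$ report $\{1\}$ if $r>u$, report $\{-1\}$ if $r<1/v$, and report both labels otherwise. The Bayes rule (Lei, 2014) is $\phi^*=\phi_{u^*,v^*}$, where $u^*,v^*>1$ solve
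$$
e_-(u^*)=a_-,\qquad e_+(1/v^*)=a_+ .
$$
We say that rules $\phi_k$ converge to $\phi$ if $P(\phi_k(X)\ne\phi(X))\to0$.

For $u,v>1$, the maximum in (1) equals its third argument when $1/v<r<u$, and equals $\max(\eta,\bar\eta)$ otherwise. Thus $M$ is continuous and nondecreasing, and it increases strictly when both arguments increase.

## 3 The population version of CSVM

Let $H_c(z)=(1+c-z)_+$. A pair $(f,\varepsilon)$ reports $\{1\}$ if $f>\varepsilon$, reports $\{-1\}$ if $f<-\varepsilon$, and reports both labels otherwise. Given weight functions $w_\pm$, the population program ranges over measurable $f$ and $\varepsilon\ge0$:
$$
\begin{aligned}
\min\quad &R_H(f,\varepsilon)=E\,H_\varepsilon(Yf(X))\\
\text{subject to}\quad &N_-(f,\varepsilon)=E[w_-\bar\eta\,(1-\varepsilon+f)_+]\le a_-,\\
&N_+(f,\varepsilon)=E[w_+\eta\,(1-\varepsilon-f)_+]\le a_+ .
\end{aligned}\tag{2}
$$
Step $0$ uses $w_\pm\equiv1$. If step $k$ returns $(f_k,\varepsilon_k)$, then step $k+1$ uses
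$$
w_\pm=1/\max\{1,H_{-\varepsilon_k}(\pm f_k)\}. \tag{3}
$$
Let $\phi_k$ be the rule induced by $(f_k,\varepsilon_k)$.

We will see that each step has an almost surely unique solution, with $0<\varepsilon\le1$. With $\theta=1-\varepsilon$, this solution is a *staircase*
$$
f=\begin{cases}
-(1+\varepsilon), & r<1/v,\\
-\theta, & 1/v<r<m,\\
\theta, & m<r<u,\\
1+\varepsilon, & r>u,
\end{cases}\qquad 1/v\le m\le u. \tag{4}
$$
If $\varepsilon\ge1/2$, it induces $\phi_{u,v}$. If $\varepsilon<1/2$, it induces the single-valued classifier with threshold $m$.

Put $F(t)=E[2w_-\bar\eta;r>t]$ and $G(t)=E[2w_+\eta;r<t]$. Substituting (4) into (2) gives
$$
\tfrac12R_H=(1-\theta)\{e(u)+e(1/v)\}+\theta e(m), \tag{5}
$$
$$
N_-=(1-\theta)F(u)+\theta F(m),\qquad N_+=(1-\theta)G(1/v)+\theta G(m). \tag{6}
$$
The program therefore has two ways to spend its budgets. It can move $u$ and $v$ toward one, which reduces ambiguity. It can also increase $\theta$, which lowers the hinge risk but changes no prediction while $\theta\le1/2$. The sign of $M-1$ determines which it prefers.

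## 4 Theoretical Properties

### 4.1 Fisher consistency

We begin with the unweighted program. Let $(u^\circ,v^\circ)$ be the Bayes thresholds for the halved rates $\alpha_{\pm1}/2$.

**Theorem 1.** *The unique solution at step $0$ is a staircase with $\varepsilon>1/2$, $m=u/v$, $u\ge u^\circ$ and $v\ge v^\circ$.*

*(i) If $M(u^\circ,v^\circ)\ge1$, then $\varepsilon=1$ and $(u,v)=(u^\circ,v^\circ)$.*

*(ii) Otherwise, $(u,v,\varepsilon)$ is the unique solution in $(1,\infty)^2\times(0,1)$ of*
$$
M(u,v)=1,\qquad \varepsilon e_-(u)+(1-\varepsilon)e_-(u/v)=\frac{a_-}2,\qquad \varepsilon e_+(1/v)+(1-\varepsilon)e_+(u/v)=\frac{a_+}2 .
$$

Thus unweighted CSVM uses at most half of each budget and never gives the Bayes rule. Our main result says exactly when reweighting recovers the remainder.

**Theorem 2.** *The rules $\phi_k$ converge to $\phi^*$ if and only if $M(u^*,v^*)\ge1$. More precisely:*

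*(i) If $M(u^*,v^*)\ge1$, then $\varepsilon_k=1$ for every $k$, and $\phi_k$ is the Bayes rule for the rates $(1-2^{-k-1})\alpha_{\pm1}$. In particular, $P(\phi_k\ne\phi^*)=O(2^{-k})$.*

*(ii) If $M(u^*,v^*)<1$, then one of the following occurs.*

- *(a) The rules $\phi_k$ converge to a rule $\phi_{u,v}$ with strictly larger ambiguity than $\phi^*$.*
- *(b) Infinitely many $\phi_k$ are single-valued and violate a coverage constraint.*

*Case (b) is impossible if no single-valued classifier has both non-coverage rates below $\tfrac32\alpha_{\pm1}$.*

Both signs of the criterion occur for every distribution satisfying Assumption 1. Indeed, $\min(u\bar\eta,v\eta)\le uv/(u+v)$, with equality only at $r=u/v$, while $M(u,v)\ge\rho\min(u,v)$. Hence
$$
(u-1)(v-1)\le1\ \Longrightarrow\ M(u,v)<1,\qquad \min(u,v)\ge1/\rho\ \Longrightarrow\ M(u,v)\ge1. \tag{7}
$$
So CSVM is consistent for sufficiently small nominal rates. It is inconsistent whenever the Bayes ambiguity region lies inside $\{1/3\le\eta\le2/3\}$.

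Call the problem *symmetric* if $\eta(X)$ and $1-\eta(X)$ have the same law and $\alpha_{-1}=\alpha_1=\alpha$. Let $u_c>2$ be the unique root of $M(u,u)=1$, and put $\alpha_c=P(r>u_c\mid Y=-1)$. Neither number depends on $\alpha$.

**Theorem 3.** *In a symmetric problem, $\phi_k$ is the Bayes rule for the common rate*
$$
\min\{(1-2^{-k-1})\alpha,\ \alpha_c\}.
$$
*Moreover, for every $\alpha\in(0,1/2)$ and $\delta>0$, there is a symmetric problem satisfying Assumptions 1 and 2 in which $\phi^*$ has ambiguity below $\delta$ and every $\phi_k$ has ambiguity above $1-\delta$.*

Raising the nominal rate beyond $\alpha_c$, within the range of Assumption 2, therefore has no effect on the limiting classifier. Without symmetry, the iteration can also err in the unsafe direction.

**Proposition 1.** *There is a problem satisfying Assumptions 1 and 2 in which $\varepsilon_0=1$ and $\varepsilon_1=2/5$. The rule $\phi_1$ is single-valued and misses class $1$ at rate $\frac{43}{40}\alpha_1$.*

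### 4.2 Truncated hinge constraints

When the weights (3) are evaluated at the current fit, the weighted loss equals $\min(1,H_{-\varepsilon})$. One might hope to avoid the failure by solving the corresponding nonconvex program globally:
$$
\min_{f,\ \varepsilon\ge0}R_H(f,\varepsilon)\quad\text{subject to}\quad E[\min\{1,H_{-\varepsilon}(Yf)\}\mid Y=j]\le\alpha_j,\quad j=\pm1. \tag{8}
$$
Let $A^*=\{1/v^*<r<u^*\}$, and let $f^*$ be the staircase with thresholds $u^*,v^*$ and $\varepsilon=1$. Define
$$
M_2=E\big[\min\{(2u^*-1)\bar\eta,\,(2v^*-1)\eta\};A^*\big]+E\big[\max(\eta,\bar\eta);(A^*)^c\big].
$$

**Theorem 4.** *If $M_2\ge1$, then $(f^*,1)$ is the unique solution of (8). If $M_2<1$, then some feasible pair has objective below $R_H(f^*,1)$, while every feasible pair inducing $\phi^*$ has objective at least $R_H(f^*,1)$.*

The argument for (7) shows that $M_2<1$ whenever $(u^*-1)(v^*-1)\le1/4$. Thus (8) is inconsistent whenever $A^*\subset\{2/5\le\eta\le3/5\}$. Also, $M_2>M(u^*,v^*)$. In the intermediate range $M(u^*,v^*)<1\le M_2$, the Bayes rule is the global optimum of (8), but reweighting does not reach it.

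### 4.3 Large-sample properties

Let $K$ be a bounded measurable kernel whose reproducing kernel Hilbert space $\mathcal H$ is separable and dense in $L^1(P_X)$. The Gaussian kernel on $\mathbb R^p$ qualifies for every $P_X$ (Steinwart and Christmann, 2008, Theorem 4.63).

Given $n$ independent observations, $n_j$ of them from class $j$, let $(\hat f_k,\hat\varepsilon_k)$ be any solution of
$$
\min_{f=h+b,\ \varepsilon\ge0}\ \frac1n\sum_iH_\varepsilon(y_if(x_i))+\tau_n\|h\|_{\mathcal H}^2
\quad\text{subject to}\quad\frac1{n_j}\sum_{y_i=j}\hat w_iH_{-\varepsilon}(y_if(x_i))\le\alpha_j . \tag{9}
$$
The weights are one at step $0$. Afterwards they are computed by (3) from the preceding fit on the same sample.

**Theorem 5.** *Suppose $\tau_n\to0$ and $n\tau_n\to\infty$. For every fixed $k$, almost surely, $\hat\varepsilon_k\to\varepsilon_k$ and $\hat f_k\to f_k$ in $P_X$-measure. If $\varepsilon_k\ne1/2$, the fitted rule converges to $\phi_k$.*

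## 5 Algorithms

The repair is to remove $\varepsilon$ from the optimization. The resulting problem is still a convex quadratic program.

**Corollary 1.** *Impose $\varepsilon=1$ in (2) and (9). Whatever the value of $M(u^*,v^*)$, the conclusions of Theorem 2(i) and Theorem 5 hold. Moreover, a single solve with all weights equal to $1/2$ has population solution $f^*$. Under the conditions of Theorem 5, its fitted rule converges almost surely to $\phi^*$.*

The coverage statement here is asymptotic. With weights $1/2$, feasibility alone bounds the empirical non-coverage rates only by $2\alpha_j$.

## 6 Numerical Studies

Take equally likely classes $N(\pm d/2,1)$ and $\alpha=0.05$. The rule that is ambiguous on $[-c,c]$ has $u=v=e^{dc}$, and
$$
M(u,u)=e^{dc}\{\Phi(-d/2)-\Phi(-c-d/2)\}+\Phi(d/2-c).
$$
The table gives rounded evaluations of this formula and Theorem 3 as $k\to\infty$. No simulation is involved.

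| $d$ | Bayes error | $M(u^*,v^*)$ | CSVM non-coverage | Bayes ambiguity | CSVM ambiguity |
|---|---|---|---|---|---|
| 0.5 | 0.401 | 0.83 | 0.020 | 0.824 | 0.920 |
| 1.0 | 0.309 | 1.07 | 0.050 | 0.690 | 0.690 |
| 2.0 | 0.159 | 1.03 | 0.050 | 0.311 | 0.311 |
| 2.5 | 0.106 | 0.95 | 0.040 | 0.146 | 0.185 |
| 3.0 | 0.067 | 0.94 | 0.027 | 0.038 | 0.113 |
| 3.2 | 0.055 | 0.95 | 0.023 | 0.010 | 0.092 |

The method is consistent at the intermediate separations and inconsistent at both ends of the table. Its relative loss is largest when little ambiguity is needed.

## 7 Conclusion and future works

Adaptive weighting removes the conservativeness of the hinge constraints at a geometric rate, provided the learned width stays at one. This happens exactly when $M(u^*,v^*)\ge1$. Fixing the width removes the condition.

We do not know whether case (b) of Theorem 2 can occur. Proposition 1 exhibits one single-valued iterate, not infinitely many. The consistency criterion does not depend on this question. Our results also concern the thresholds $\pm\varepsilon$ that CSVM itself returns. Linear discriminant functions, and the optional re-thresholding on a tuning sample used by Wang and Qiao (2018), need separate analyses.

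---

# Supplementary Material: Proofs

## Solution of one weighted program

Call the weights *monotone* if they are functions of $r$ with values in $[1/2,1]$, with $w_-$ nonincreasing and $w_+$ nondecreasing. For $\lambda,\mu\ge0$, put
$$
U=1+\lambda w_-,\qquad V=1+\mu w_+,\qquad D=E\max\{\eta,\bar\eta,\min(U\bar\eta,V\eta)\}-1 .
$$
The *crossing point* of a positive nonincreasing function $g$ is the unique $t$ such that $g(r)>r$ for $r<t$ and $g(r)<r$ for $r>t$. Let $1/v\le m\le u$ be the crossing points of $1/V\le U/V\le U$. With $A=\{1/v<r<u\}$, we have
$$
1+D=E[\min(U\bar\eta,V\eta);A]+E[\max(\eta,\bar\eta);A^c]. \tag{10}
$$

**Lemma 1.** *Let the weights be monotone, and let $R_0$ be the optimal value of (2).*

*(a) The solution exists and is almost surely unique. It is the staircase given by the crossing points for some $\lambda,\mu>0$ and by some $\theta\in[0,1)$. It satisfies*
$$
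N_-=a_-,\qquad N_+=a_+,\qquad D\ge0,\qquad \theta D=0. \tag{11}
$$

*(b) Conversely, any $\lambda,\mu\ge0$ and $\theta\in[0,1]$ satisfying (11) give the solution.*

*(c) If $\limsup R_H(f_n,\varepsilon_n)\le R_0$ and $\limsup N_\pm(f_n,\varepsilon_n)\le a_\pm$, then $(f_n,\varepsilon_n)$ converges to the solution, with $f_n$ converging in measure.*

*Proof.* On the set where $R_H$ is finite, (2) is a convex program with finite value, and $(f,\varepsilon)=(0,1)$ is strictly feasible. The multiplier theorem (Luenberger, 1969, §8.3) therefore gives $\lambda,\mu\ge0$ such that $L=R_H+\lambda N_-+\mu N_+$ has unconstrained infimum $R_0+\lambda a_-+\mu a_+$.

For any nonnegative multipliers, $L=E\,\ell_\varepsilon(f(X))$, where the conditional loss $\ell_\varepsilon(z)$ is convex and piecewise linear. Its knots are $\pm|1-\varepsilon|$ and $\pm(1+\varepsilon)$. For $\varepsilon\le1$, its slopes from left to right are
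$$
-V\eta,\qquad \bar\eta-V\eta,\qquad U\bar\eta-V\eta,\qquad U\bar\eta-\eta,\qquad U\bar\eta .
$$
For $\varepsilon>1$, the middle slope is $\bar\eta-\eta$ instead. The smallest absolute value $\gamma(X)$ of these six quantities is almost surely positive. Hence there is a unique pointwise minimizer $g_\varepsilon$, it is continuous in $\varepsilon$, and
$$
\ell_\varepsilon(z)-\ell_\varepsilon(g_\varepsilon)\ge\gamma\,|z-g_\varepsilon|. \tag{12}
$$
For $\varepsilon\le1$, the signs of the slopes show that $g_\varepsilon$ is the staircase (4).

To compute the minimum, start from $\ell_\varepsilon(-1-\varepsilon)=2\eta(V+\varepsilon)$ and integrate the negative slopes. With $S=E[\min(V\eta,\bar\eta)+\min(\eta,U\bar\eta)]$, the result is
$$
\tfrac12\inf_fL(f,\varepsilon)=
\begin{cases}S+(1-\varepsilon)D,&0\le\varepsilon\le1,\\ S+(\varepsilon-1)\rho,&\varepsilon\ge1.\end{cases} \tag{13}
$$
Here we used $E\min(U\bar\eta,V\eta)-S=D$. The integrands on both sides equal $-\eta$ for $r<1/v$, equal $\min(U\bar\eta,V\eta)-1$ on $A$, and equal $-\bar\eta$ for $r>u$. Part (b) follows from (13) and weak duality.

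Now take the multipliers from the first paragraph and a sequence as in (c). Then $L(f_n,\varepsilon_n)\to\inf L$. By (13), $\varepsilon_n$ is bounded, and each limit point $\varepsilon$ minimizes (13), so $\varepsilon\le1$. By (12), $f_n\to g_\varepsilon$ in measure along the corresponding subsequence. Fatou's lemma shows that $(g_\varepsilon,\varepsilon)$ is feasible and optimal. Applying this to a minimizing sequence proves existence. Applying it to a constant sequence shows that every solution has this form.

Since $2w_-\ge1$, (6) gives $e_-(u)\le F(u)\le a_-$. Thus $u\ge u^*>1$, which forces $\lambda>0$. Likewise $v\ge v^*$ and $\mu>0$. Both constraints are therefore tight at every solution.

Because $1/v<u$, at least one expression in (6) is strictly increasing in $\theta$. So $\theta$ is unique, which proves uniqueness and (c). If $\theta=1$, then (6) gives both $m\ge u^*$ and $m\le1/v^*$, which is impossible. Thus $\varepsilon\in(0,1]$ minimizes (13), and this gives $D\ge0$ and $\theta D=0$. ∎

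For a staircase, the new weight $w_-$ in (3) equals $1$ for $r<m$, equals $1/\max(1,2\theta)$ for $m<r<u$, and equals $1/2$ for $r>u$. The formula for $w_+$ is the mirror image. These weights are monotone, so Lemma 1 applies at every step. We write $u_k,m_k,v_k,\theta_k$ for the parameters at step $k$.

## Proof of Theorem 1

With unit weights, $U=u$, $V=v$, $m=u/v$, $F=2e_-$, $G=2e_+$ and $D=M(u,v)-1$. So (11) consists of the two budget equations in the theorem, together with $M(u,v)\ge1$ and $\theta\{M(u,v)-1\}=0$.

The budget equations give $u\ge u^\circ$ and $v\ge v^\circ$, with equality if $\theta=0$. Hence (11) has a solution with $\theta=0$ exactly when $M(u^\circ,v^\circ)\ge1$. Lemma 1 now gives (i) and (ii). Finally, $\theta\ge1/2$ would give $e_-(m)\le a_-$ and $e_+(m)\le a_+$, that is, $u^*\le m\le1/v^*$. This is impossible. ∎

## Proof of Theorem 2

Set $u_{-1}=v_{-1}=\infty$. We first claim that
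$$
u_k>u^*\quad\text{and}\quad v_k>v^*\qquad\text{for all }k. \tag{14}
$$
At step $k$ we have $w_->1/2$ on $\{r<u_{k-1}\}$, because the preceding $\theta$ is less than one (or $k=0$). If $u_{k-1}>u^*$, then $F(u^*)>a_-\ge F(u_k)$, so $u_k>u^*$. The same induction applies to $v_k$.

At every step, monotonicity gives $U\ge u_k$ and $V\ge v_k$ on $A$. By (10), $D\ge M(u_k,v_k)-1$. Hence
$$
\theta_k>0\ \Longrightarrow\ M(u_k,v_k)\le1. \tag{15}
$$

Call step $k$ *regular* if $k=0$ or $\theta_{k-1}\le1/2$. At a regular step,
$$
w_-=1-\tfrac12 1\{r>u_{k-1}\},\qquad w_+=1-\tfrac12 1\{r<1/v_{k-1}\}.
$$
Say that $u$ *falls* at step $k$ if $u_k<u_{k-1}$, and likewise for $v$. Regular steps have three properties.

**(R1)** If $u$ falls, then $U=u_k$ on $\{r<u_{k-1}\}$, since $U$ is constant there. The analogous statement holds for $v$. If both fall, (10) gives $M(u_k,v_k)=1+D\ge1$.

**(R2)** If $v$ does not fall, then $G(1/v_k)=e_+(1/v_k)<a_+$ by (14). Tightness in (6) forces $\theta_k>0$ and $m_k>1/v_k$. Similarly, $\theta_k>0$ if $u$ does not fall.

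**(R3)** Let steps $k$ and $k+1$ be regular. If the thresholds do not both fall at step $k$, they do not both fall at step $k+1$. Otherwise (R1), (R2) and (15) would give $1\le M(u_{k+1},v_{k+1})<M(u_k,v_k)\le1$.

The next lemma prevents the two thresholds from approaching their Bayes values by taking turns. Showing that the sign pattern of the increments persists is a strategy familiar from planar competitive systems (de Mottoni and Schiaffino, 1981). Here we verify it directly.

**Lemma 2.** *Let steps $k$ and $k+1$ be regular. If exactly one threshold falls at step $k$, then the same threshold, and only that one, falls at step $k+1$.*

*Proof.* By symmetry, assume that $u$ falls at step $k$ and $v$ does not. Use unprimed letters for step $k$ and primes for step $k+1$. By (R2) and (R3), we have $\theta,\theta'>0$, $D=D'=0$ and $1/v<m$. By (R3), it suffices to prove $u'<u$. Suppose instead that $u'\ge u$. Then $1+\lambda'\ge u'\ge u$.

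Put $q=u/m$. By (R1), $U=u$ on $\{r<u_{k-1}\}$, which contains a neighborhood of $m$. Since $m$ is the crossing point of $U/V$ and $V$ is nondecreasing, we have $V\le q$ on $\{r<m\}$ and $q\le\sup V\le1+\mu$. Also $v\ge\inf V\ge1+\mu/2$. Therefore
$$
q\le2v-1,\qquad \min(U\bar\eta,V\eta)\le\min(u\bar\eta,q\eta)\ \text{ on }A.
$$
For $r>m$, the second inequality holds because its right side is $u\bar\eta$.

Both new weights equal one on $A$. If $1+\mu'>q$, it follows that $\min(U'\bar\eta,V'\eta)\ge\min(u\bar\eta,q\eta)$ on $A$, with strict inequality for $1/v<r<m$. Off $A$, the integrand defining $1+D'$ is at least $\max(\eta,\bar\eta)$. Then (10) gives $D'>D$, a contradiction. So $1+\mu'\le q$.

This bound has two consequences. For $r<1/v$, we have $V'=1+\mu'/2\le(1+q)/2\le v$, so $1/v'\ge1/v$. For $r<m$, we have $U'/V'\ge u/q=m$, so $m'\ge m$.

Since $v$ did not fall, $w_+'\ge w_+$, and hence $G'\ge G$. Using tightness at both steps,
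$$
(1-\theta)G'(1/v)+\theta G'(m)\ \ge\ a_+\ \ge\ (1-\theta')G'(1/v)+\theta'G'(m).
$$
As $G'(m)>G'(1/v)$, we get $\theta'\le\theta$.

Since $u$ fell, $w_-'\le w_-$, with strict inequality for $u<r<u_{k-1}$. Thus $F'(t)<F(t)$ for all $t\le u$. It follows that
$$
a_-=(1-\theta')F'(u')+\theta'F'(m')\le(1-\theta)F'(u)+\theta F'(m)<a_- ,
$$
a contradiction. ∎

*Part (i).* Let $(u_k,v_k)$ now denote the Bayes thresholds for the rates $(1-2^{-k-1})\alpha_{\pm1}$, and assume the claim for all earlier steps. Try $\lambda=u_k-1$, $\mu=v_k-1$ and $\theta=0$. The outer crossing points are $u_k$ and $1/v_k$. Moreover,
$$
F(u_k)=2e_-(u_k)-e_-(u_{k-1})=a_- ,
$$
and likewise $G(1/v_k)=a_+$. Finally, $1+D=M(u_k,v_k)\ge M(u^*,v^*)\ge1$. Lemma 1(b) completes the induction. The rate follows from $P(u^*<r<u_k)\le(1+u_0)2^{-k-1}a_-$ and its counterpart for $v$.

*Part (ii).* Suppose first that $\theta_k>1/2$ infinitely often. Each such iterate is single-valued with threshold $m_k$. It violates a coverage constraint, because $u^*\le m_k\le1/v^*$ is impossible. It also differs from $\phi^*$ throughout the Bayes ambiguity region. This is case (b), and it precludes convergence to $\phi^*$.

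Otherwise all sufficiently late steps are regular, and $\phi_k=\phi_{u_k,v_k}$ at those steps. There are two possibilities.

- Both thresholds fall at every such step. Then they converge, and their limit has $M\ge1$ by (R1). The limit is therefore not $(u^*,v^*)$.
- At some such step they do not both fall. By (R3), they never both fall again. Either neither falls from then on, or Lemma 2 applies from some step onward. Both sequences are thus eventually monotone, and at least one is eventually nondecreasing. By (14), its limit strictly exceeds its Bayes value.

In each case the limit $(u,v)$ satisfies $u\ge u^*$, $v\ge v^*$ and $(u,v)\ne(u^*,v^*)$. By Assumption 1, $\phi_{u,v}$ has strictly larger ambiguity than $\phi^*$. This is case (a).

For the last assertion, suppose that $\theta_k\ge1/2$ for some $k$, and take the first such $k$. That step is regular, so
$$
2a_-\ge F(m_k)\ge2e_-(m_k)-e_-(u_{k-1})>2e_-(m_k)-a_- .
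$$
Hence $e_-(m_k)<\frac32a_-$, and similarly $e_+(m_k)<\frac32a_+$. The single-valued classifier with threshold $m_k$ then has both rates below $\frac32\alpha_{\pm1}$. ∎

## Proof of Theorem 3

Here the classes are equally likely, and Assumption 2 reads $0<\alpha<\rho$. Put $\beta_k=\min\{(1-2^{-k-1})\alpha,\alpha_c\}$ and $\beta_{-1}=0$. Then
$$
\beta_k=\min\{(\alpha+\beta_{k-1})/2,\ \alpha_c\},\qquad \beta_{k-1}\le\beta_k<\alpha .
$$
We prove the claim, together with $\theta_k<1/2$, by induction. Let $u$ be the Bayes threshold for the rate $\beta_k$, and try $\lambda=\mu=u-1$. The crossing points are $1/u$, $1$ and $u$, and $D=M(u,u)-1\ge0$. Both budget equations reduce to
$$
2\beta_k-\beta_{k-1}+2\theta(\rho-\beta_k)=\alpha .
$$
The solution satisfies $0\le2\theta\le(\alpha-\beta_k)/(\rho-\beta_k)<1$. It is positive only if $\beta_k=\alpha_c$, in which case $D=0$. Thus (11) holds.

For the second assertion, write $Z=\min(\eta,\bar\eta)$. Take a sequence of symmetric laws satisfying Assumption 1 with $Z\to\alpha$ in probability and $\rho=EZ>\alpha$. Then
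$$
M(u,u)=E\max(1-Z,uZ)\to\max(1-\alpha,u\alpha),
$$
so $u_c\to1/\alpha$. Every $\phi_k$ is ambiguous on $\{Z\ge1/(1+u_c)\}$. This event has probability tending to one, since $\alpha/(1+\alpha)<\alpha$.

On the other hand, $A^*$ is an upper level set of $Z$. Therefore $\rho P(A^*)\le E[Z;A^*]=\rho-\alpha\to0$. ∎

## Proof of Proposition 1

We specify finite measures $Q_-$ and $Q_+(dr)=r\,Q_-(dr)$ on $(0,\infty)$ with positive densities. After division by their total mass, they define the joint law of $(X,Y)$ with $X=r$. We omit this common factor from all masses, budgets and values of $D$. For a large number $t_0$, prescribe the following masses.

| Interval | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,1)$ | $(1,2)$ | $(2,6)$ | $(6,t_0)$ | $(t_0,\infty)$ |
|---|---|---|---|---|---|---|---|
| Measure | $Q_+$ | $Q_+$ | $Q_+$ | $Q_+$ | $Q_-$ | $Q_-$ | $Q_-$ |
| Mass | 1 | 19 | 22 | 1 | 0.5 | 0.1 | 0.8 |

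Let $Q_-$ be uniform on $(6,t_0)$. Take $a_+=40$ and $a_-=1.6$. Assumption 2 holds because $e_+(1)=42$ and $e_-(1)>1.9$.

The thresholds for the halved budgets are $u^\circ=t_0$ and $v^\circ=3/2$. The sign of $M(u^\circ,v^\circ)-1$ is that of
$$
\int\big[\max\{1,r,\min(t_0,3r/2)\}-1-r\big]\,dQ_- .
$$
The integrand is at least $-\min(1,r)$, whose integral exceeds $-45$. On $(6,2t_0/3)$ it equals $r/2-1$, and this part of the integral tends to infinity with $t_0$. So we can fix $t_0$ such that Theorem 1(i) applies, whatever the densities on the other intervals.

At step $1$, try $\lambda=5$, $\mu=2$ and $\theta=3/5$. The crossing points are $1/v=1/2$, $m=2$ and $u=6$. Both constraints are tight:
$$
N_-=0.8+2(0.1)+\tfrac35\cdot2(0.5)=1.6,\qquad N_+=1+\tfrac35(19+2\cdot22+2\cdot1)=40 .
$$
By (10),
$$
D=-1.9+\int_{1/2}^{2/3}\Big(1-\frac1r\Big)dQ_++\int_{2/3}^{2}\Big(2-\frac1r\Big)dQ_++\int_2^6(5-r)\,dQ_- .
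$$
If the masses of the four intervals between $1/2$ and $6$ concentrate at their left endpoints, then $D\to-7.4$. If they concentrate at their right endpoints, then $D\to11.6$. Since $D$ is affine in these measures, a mixture of two choices with positive densities has $D=0$.

Lemma 1(b) now gives $\varepsilon_1=2/5$. The induced rule is single-valued with threshold $2$, and $e_+(2)=43$. ∎

## Proof of Theorem 4

Drop the stars from $u^*,v^*,A^*$. Put $a=a_-+a_+$ and $T(t)=\min(1,t_+)$. Then
$$
\tfrac12R_H(f^*,1)=P(A)+2a,\qquad M_2-1=E[\min\{(2u-1)\bar\eta,(2v-1)\eta\};A]-P(A)-a .
$$
For $\lambda,\mu\ge0$, every feasible pair satisfies $\frac12R_H\ge E\ell(f)-\lambda a_--\mu a_+$, where
$$
\ell(z)=\tfrac12\eta(1+\varepsilon-z)_++\tfrac12\bar\eta(1+\varepsilon+z)_++\mu\eta\,T(1-\varepsilon-z)+\lambda\bar\eta\,T(1-\varepsilon+z).
$$
This function is concave between consecutive points among $\pm|1-\varepsilon|$ and $\pm(1+\varepsilon)$. It increases strictly as $|z|$ grows beyond $1+\varepsilon$. Its minimum is therefore attained at one of these points. We consider three ranges of $\varepsilon$.

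*The range $\varepsilon\le1/2$.* Here $T(1-\varepsilon-z)+T(1-\varepsilon+z)\ge1$ for all $z$. Adding the two constraints would give $a\ge\rho$, contrary to Assumption 2. No such pair is feasible.

*The range $\varepsilon\ge1$.* Take $\lambda=u-1$ and $\mu=v-1$. Evaluation at the four points gives
$$
\ell(z)\ge\min\{1,(1+u)\bar\eta,(1+v)\eta\}+(\varepsilon-1)\min(\eta,\bar\eta).
$$
Hence $\frac12R_H\ge P(A)+2a+(\varepsilon-1)\rho$. At $\varepsilon=1$ the pointwise minimizer is almost surely unique and equals $f^*$. So $(f^*,1)$ is the unique optimum in this range.

*The range $1/2<\varepsilon<1$.* Put $\theta=1-\varepsilon$ and $\kappa=\varepsilon/(1-2\theta)$. Choose multipliers satisfying
$$
\lambda=\varepsilon u-1+\theta\min\{1+2\lambda,(1+2\mu)u\},\qquad
\mu=\varepsilon v-1+\theta\min\{1+2\mu,(1+2\lambda)v\}.
$$
Because $\varepsilon+2\theta\kappa=\kappa$, the right sides map $[u-1,\kappa(u-1)]\times[v-1,\kappa(v-1)]$ continuously into itself. Brouwer's theorem gives a solution. The equations then force $\lambda>u-1$ and $\mu>v-1$.

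We have $\ell(1+\varepsilon)=(1+\varepsilon+\lambda)\bar\eta$ and $\ell(-1-\varepsilon)=(1+\varepsilon+\mu)\eta$. The smaller of the two values $\ell(\pm\theta)$ is
$$
\ell_0=\varepsilon+\theta\min\{(1+2\lambda)\bar\eta,(1+2\mu)\eta\}.
$$
The ratio $\ell_0/\bar\eta$ increases strictly in $r$ and equals $1+\varepsilon+\lambda$ at $r=u$. So $\ell(1+\varepsilon)<\ell_0$ exactly when $r>u$. Similarly, $\ell(-1-\varepsilon)<\ell_0$ exactly when $r<1/v$. It follows that
$$
\tfrac12R_H\ge(1+\varepsilon)a+E[\ell_0;A]>P(A)+2a+\theta(M_2-1).
$$
The three ranges together prove the claim for $M_2\ge1$.

Now suppose $M_2<1$. A feasible pair inducing $\phi^*$ spends both budgets entirely on non-covered points. Both truncated losses must then vanish almost surely on $A$, which forces $\varepsilon\ge1$. Its objective is therefore at least $R_H(f^*,1)$.

To construct a better pair, let $m$ be the point of $[1/v,u]$ nearest to $(2u-1)/(2v-1)$. Put $b_\pm=e_\pm(m)-a_\pm\ge0$. For small $\theta>0$, define $u_\theta\ge u$ and $v_\theta\ge v$ by
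$$
(1-2\theta)e_-(u_\theta)+2\theta e_-(m)=a_-,\qquad (1-2\theta)e_+(1/v_\theta)+2\theta e_+(m)=a_+ .
$$
The staircase with parameters $u_\theta,m,v_\theta,\theta$ is feasible for (8). As $\theta\to0$, we have $u_\theta\to u$ and
$$
e(u_\theta)-e(u)=E[(r-1)\bar\eta;\,u<r<u_\theta]=2\theta(u-1)b_-+o(\theta).
$$
The same calculation applies to $v_\theta$. Since $e(u)+e(1/v)=P(A)+2a$ and $e(m)=a+b_-+b_+$, formula (5) gives
$$
\tfrac12R_H=P(A)+2a+\theta\{(2u-1)b_-+(2v-1)b_+-P(A)-a\}+o(\theta).
$$
By the choice of $m$, the expression in braces equals $M_2-1<0$. ∎

## Proof of Theorem 5

Write $P_n$ for empirical means and $P$ for population means. The pair $(0,1)$ is feasible for (9), with objective $2$. So every solution has empirical hinge risk at most $2$ and satisfies $\|\hat h\|_{\mathcal H}\le s_n=\sqrt{2/\tau_n}$.

We need a uniform law of large numbers. Let $\psi(x,y,t)$ be bounded, measurable and Lipschitz in $t$ with a uniform constant. Suppose it is constant in $t$ on each of $(-\infty,0]$ and $[B,\infty)$. Then almost surely
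$$
\sup_{\|h\|_{\mathcal H}\le s_n,\ c_{\pm1}\in\mathbb R}\big|(P_n-P)\,\psi(X,Y,c_Y-Yh(X))\big|\to0. \tag{16}
$$
Indeed, we may restrict to $|c_{\pm1}|\le B+s_n\sup_x\sqrt{K(x,x)}$. Symmetrization and the contraction inequality bound the expected supremum by $O((1+s_n)/\sqrt n)=o(1)$. McDiarmid's inequality and the Borel–Cantelli lemma then give (16). We use only countably many functions $\psi$.

Let $w$ and $\hat w$ be the population and fitted weights at step $k$, viewed as functions of $(x,y)$. We argue by induction, with the hypothesis $P_n|\hat w-w|\to0$. It is trivial for $k=0$. Drop the index $k$ from the estimates, and let $R_0$ be the population optimal value.

First we bound the fitted objective. Fix a rational $\delta>0$. Mix the population solution with $(0,1)$, and approximate the resulting function in $L^1(P_X)$ by an element of $\mathcal H$. This gives a fixed pair, with a bounded function, that is strictly feasible for (2) and has risk at most $R_0+\delta$. By the strong law and the induction hypothesis, it is eventually feasible for (9). Since $\tau_n\to0$ and $\delta$ is arbitrary,
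$$
\limsup P_nH_{\hat\varepsilon}(Y\hat f)\le R_0 .
$$

Next we bound $\hat\varepsilon$. Since $\max_yH_\varepsilon(yz)\ge1+\varepsilon$, (16) gives
$$
\rho\min(B,1+\hat\varepsilon)\le P\min\{B,H_{\hat\varepsilon}(Y\hat f)\}\le2+o(1).
$$
With $B=3/\rho$, it follows that eventually $1+\hat\varepsilon<B$.

Let $\tilde f$ be $\hat f$ clipped to $[-1-\hat\varepsilon,1+\hat\varepsilon]$. Clipping truncates $H_{\hat\varepsilon}$ at $2+2\hat\varepsilon$ and truncates $H_{-\hat\varepsilon}$ at $2$. By (16) and empirical feasibility,
$$
N_\pm(\tilde f,\hat\varepsilon)\le a_\pm+2P_n|\hat w-w|+o(1)=a_\pm+o(1).
$$
Again by (16),
$$
R_H(\tilde f,\hat\varepsilon)+E\big[\min(\eta,\bar\eta)\min(1,|\hat f-\tilde f|)\big]\le P\min\{2B+1,H_{\hat\varepsilon}(Y\hat f)\}\le R_0+o(1).
$$
Lemma 1(c) gives $\hat\varepsilon\to\varepsilon_k$ and $\tilde f\to f_k$ in measure. By bounded convergence, $R_H(\tilde f,\hat\varepsilon)\to R_0$. The last display then forces $\hat f-\tilde f\to0$ in measure.

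To continue the induction, let $w'$ and $\hat w'$ be the next weights. For an integer $C\ge2$, apply (16) to
$$
\psi(x,y,t)=\big|1/\max\{1,\min(t,C)\}-w'(x,y)\big|
$$
at $t=1-\hat\varepsilon-y\hat f(x)$. Its population mean tends to zero, because $H_{-\varepsilon_k}(yf_k)\le2$. Truncation at $C$ changes a weight by at most $1/C$. Hence $\limsup P_n|\hat w'-w'|\le1/C$, and we let $C\to\infty$.

Finally, if $\varepsilon_k\ne1/2$, then $|f_k|$ takes only the values $1\pm\varepsilon_k$, both different from $\varepsilon_k$. The fitted rule therefore converges to $\phi_k$. ∎

## Proof of Corollary 1

When $\varepsilon=1$ is imposed, the proof of Lemma 1 applies without the minimization over $\varepsilon$. Conditions (11) reduce to $F(u)=a_-$ and $G(1/v)=a_+$. The proof of Theorem 2(i) used its hypothesis on $M$ only to check $D\ge0$, so it now applies without that hypothesis.

For weights equal to $1/2$, we have $F=e_-$ and $G=e_+$. Hence $(u,v)=(u^*,v^*)$, and the solution is $f^*$. The proof of Theorem 5 applies in both cases, since its comparison pair $(0,1)$ remains available. ∎
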